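# The cost of the window and of the graph in nearest-neighbor sequential change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stopping rule recommended by Chen (2019) keeps only the last $L$ observations and reduces them to their $k$-nearest-neighbor ($k$-NN) graph. We study what each restriction costs in expected detection delay, for independent observations and an average run length of at least $\gamma$.

For the window we obtain the exact first-order answer when $\log\gamma$ is proportional to $L$, the run length is guaranteed under every distribution, and the pre- and post-change distributions are fixed and not mutually singular. There is a critical window length. Above it the best delay is of order $\log\gamma$, and below it the best delay is a power of $\gamma$. One rule attains both the optimal constant and the optimal power on any complete separable metric space. For a Gaussian mean shift of size $\Delta\to0$, the critical length is $(30.67\ldots)\log\gamma/\Delta^2$, about 15.3 times Lorden's bound.

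For the graph we consider Gaussian mean shifts of size proportional to $d^{1/4}$ in large dimension $d$. For fixed $k$, large $\gamma$ and any window $L\le\min(d,\gamma^{0.9})$, every window rule based on the $k$-NN graph has worst-case expected delay at least $\gamma^{c/k}$. A window rule that uses the distances themselves has delay $O(\log\gamma)$.

## 1. Introduction

A monitoring procedure should react soon after the distribution of a data stream changes, and should seldom react otherwise. In the basic model the observations $Y_1,Y_2,\dots$ are independent, with

$$Y_i\sim F_0\quad(i<\tau),\qquad Y_i\sim F_1\quad(i\ge\tau).$$

For networks, images or long vectors, neither distribution is usually known. Chen (2019) gave a procedure for this situation that needs only a distance between observations. Chu and Chen (2022) improved its power by changing the test statistic. Both procedures discard information in two ways.

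**The window.** Only the last $L$ observations are used. If the change passes through the window unnoticed, the data look homogeneous again, and the next alarm is as slow to come as a false one.

**The graph.** Within the window, only the identities of each observation's $k$ nearest neighbors are kept.

We ask how far any further change of statistic can go under these restrictions.

When $F_0$ and $F_1$ are known, the best delay at average run length $\gamma$ is asymptotically $\log\gamma/K(F_1\|F_0)$, where $K$ is the Kullback–Leibler divergence (Lorden, 1971). A window slightly longer than this suffices (Lai, 1998). Window-limited rules that estimate $F_1$ are studied by Xie, Moustakides and Xie (2022) and Liang and Veeravalli (2023). These rules know $F_0$, so they cannot forget it. Saha and Ramdas (2026) obtain first-order optimality with both distributions unknown, but they use the whole past.

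Closest to our setting, Ray Choudhury and Xie (2026) bound the delay of one particular sliding-window scan. They separate the windows that contain the change from the later ones, and we use the same decomposition. Optimal error exponents for a single comparison of samples go back to Hoeffding (1965) and Gutman (1989); see He, Zhang and Tan (2020) for an offline change-point version. A sliding window makes many overlapping comparisons, which changes the exponent.

For nearest-neighbor tests, Bhattacharya (2020) and Kanekar (2025) find the detection thresholds of the edge count in fixed dimension. In high dimension the graph has hubs (Radovanović, Nanopoulos and Ivanović, 2010), and these reduce the power of edge counts (Zhu and Chen, 2023). Those power results concern particular statistics. We know of no earlier sharp delay bound over all distribution-free window rules, and of no delay bound that separates all $k$-NN rules from rules based on distances.

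In this paper we prove one bound of each kind. A rare miss is followed by a wait of about $\gamma$, so the expected delay depends on the most likely way for a change to hide. From the best window rule, a small abrupt change hides by looking partly gradual. From a $k$-NN rule in high dimension, it can hide behind $k+1$ unusually central observations.

Section 2 reviews the rule and defines the classes of rules. Section 3 constructs a rule based on nearest landmarks. Section 4 proves it optimal, for fixed distributions that are not mutually singular and $\log\gamma\asymp L$, and computes the critical window for small changes. Section 5 treats $k$-NN rules for high-dimensional Gaussian shifts. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. A brief review of the stopping rule on $k$-NN

Let $W_n=(Y_{n-L+1},\dots,Y_n)$. In the $k$-NN graph of $W_n$, each observation points to the $k$ others closest to it. For each split of the window into an earlier and a later part, Chen (2019) counts the edges between the parts and standardizes the count under random permutation. The recommended rule, called $T_3$ there, stops when some standardized count is too small.

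More generally, a **window rule** is
$$T=\inf\{n\ge L: W_n\in A\}$$
for a fixed measurable set $A$. To allow randomization, each observation carries an independent uniform mark $U_i$, on which $A$ may also depend. We usually omit the marks from the notation.

A **$k$-NN rule** is a window rule, with $L\ge k+2$, that depends on the data only through the directed $k$-NN graph of $W_n$, with vertices labeled by their positions in the window. With fixed thresholds, $T_3$ and the rules of Chu and Chen (2022) are $k$-NN rules.

Write $\mathsf P_F,\mathsf E_F$ for i.i.d. data from $F$, and $\mathsf P_\tau,\mathsf E_\tau$ for a change at $\tau>L$. Let $\mathcal C(L,\gamma)$ be the class of window rules with $\mathsf E_FT\ge\gamma$ for every $F$. The expected delay is
$$D_\tau(T)=\mathsf E_\tau(T-\tau+1\mid T\ge\tau),$$
set to 1 if the conditioning event is null. For $1\le m\le L$, put
$$\alpha(F)=\mathsf P_F(W_L\in A),\qquad \mathcal M_m=\{W_n\notin A\text{ for }\tau-1\le n<\tau+m\},\qquad \beta_m=\mathsf P_\tau(\mathcal M_m).$$
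The numbers $\beta_m$ do not depend on $\tau$. We call $\beta=\beta_L$ the *miss probability*.

**Lemma 2.1.** *Every window rule satisfies*
$$\frac1{2\alpha(F)}\le \mathsf E_FT\le \frac L{\alpha(F)}.\tag{2.1}$$
*If $\mathsf E_{F_0}T\ge\gamma$, $\mathsf E_{F_1}T\ge\gamma$ and $\gamma\ge4L^2$, then for all $\tau>L$ and $1\le m\le L$,*
$$\beta_m-2L^2/\gamma\le \mathsf P_\tau(T\ge\tau+m\mid T\ge\tau)\le2\beta_m,\tag{2.2}$$
$$D_\tau(T)\le m+2L\beta_m+2L\beta/\alpha(F_1),\tag{2.3}$$
$$D_\tau(T)\ge\frac{\beta\gamma}{6L}\quad\text{whenever }\beta\ge 6L^2/\gamma.\tag{2.4}$$

High power therefore does not ensure a short expected delay. Up to powers of $L$, the miss probability must be as small as $1/\gamma$.

## 3. Sequential detection based on nearest landmarks

Let the sample space be a complete separable metric space with distance $\rho$. Put $M=\lceil L^{1/3}\rceil$, and process the window at time $n$ as follows.

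1. Choose $M$ of its observations as landmarks, one at a time. Each choice minimizes $\Phi(Z)=\sum_i\min\{1,\rho(Y_i,Z)\}$, where $Z$ is the resulting landmark set and $i$ ranges over the window. Break ties by the marks.
2. Assign each observation to its nearest landmark, breaking ties in favor of the landmark chosen first.
3. Cut the window into $M$ consecutive blocks whose sizes differ by at most one. Let $N_{jl}$ be the number of observations in block $j$ assigned to landmark $l$.

With dots denoting sums over an index, define
$$S_n=\sum_{j,l}N_{jl}\log\frac{LN_{jl}}{N_{j\cdot}N_{\cdot l}},\qquad b=\log(4\gamma)+(M^2+M)\log(L+1),$$
$$T_{\rm LM}=\inf\{n\ge L: S_n\ge b\ \text{ or }\ U_n\le1/(4\gamma)\}.$$
Here $S_n/L$ is the empirical mutual information between time block and landmark. The random alarm limits the wait after a miss.

**Lemma 3.1.** *For $\gamma\ge1$ and every $F$, this rule has $1/(4\gamma)\le\alpha(F)\le1/(2\gamma)$. In particular, $T_{\rm LM}\in\mathcal C(L,\gamma)$.*

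## 4. Expected detection delay of window rules

### 4.1 Asymptotic results

Measure time from the change, in units of $L$. A *path* is a measurable family $\mu=(\mu_t)_{-1\le t\le1}$ of probability distributions. The true path is $\pi_t=F_0$ for $t\le0$ and $\pi_t=F_1$ for $t>0$. For $0\le s\le1$, define
$$\operatorname{cost}(\mu)=\int_{-1}^1K(\mu_t\|\pi_t)\,dt,\qquad \bar\mu_s=\int_{s-1}^s\mu_t\,dt,\qquad I_s(\mu)=\int_{s-1}^sK(\mu_t\|\bar\mu_s)\,dt.$$
The cost measures how unlikely the data are to imitate $\mu$. The quantity $I_s$ is the mutual information between time and observation in the window ending at $s$. Set
$$\mathcal E(\lambda)=\inf\{\operatorname{cost}(\mu): I_s(\mu)\le\lambda\text{ for all }s\in[0,1]\}.\tag{4.1}$$

Let $J(u)=I_u(\pi)$, the Jensen–Shannon divergence of $F_0$ and $F_1$ with weights $1-u$ and $u$. For $0<\lambda<\max J$, let $u(\lambda)$ be the smallest solution of $J(u)=\lambda$.

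**Theorem 4.1.** *Fix distinct distributions $F_0,F_1$, not mutually singular, on a complete separable metric space. The equation $\mathcal E(\lambda)=\lambda$ has a unique positive solution $\lambda^*$, and $\lambda^*<\max J$.*

*Let $L\to\infty$ with $L^{-1}\log\gamma\to\lambda\in(0,\infty)$, and let $\tau>L$ vary arbitrarily. Every sequence of rules $T\in\mathcal C(L,\gamma)$ satisfies:*

1. $\beta\ge\exp\{-L\mathcal E(\lambda)+o(L)\}$;
2. *if $\lambda>\lambda^*$, then $D_\tau(T)\ge\gamma^{\,1-\mathcal E(\lambda)/\lambda+o(1)}$, and $1-\mathcal E(\lambda)/\lambda>0$;*
3. *if $\lambda<\lambda^*$, then $D_\tau(T)\ge\{u(\lambda)/\lambda+o(1)\}\log\gamma$.*

*The rule $T_{\rm LM}$, which does not depend on $F_0$ or $F_1$, attains equality in all three.*

The critical window length is thus $L^*=\log\gamma/\lambda^*$. The scaling $\log\gamma\asymp L$ is also that of the run length formula in Chen (2019), where the threshold is proportional to $\sqrt L$.

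The idea of the lower bound is as follows. Along a path with every $I_s<\lambda$, no window can be rejected at level about $1/\gamma$, because each is too close to an i.i.d. sample. The distribution of that sample differs from one window to the next, and a rule without memory cannot notice this. The proof is in Appendix A.3.

### 4.2 Small changes

For a sequence of pairs $(F_0,F_1)$, put $\bar F=(F_0+F_1)/2$. Define $g$ by $dF_1=(1+g)\,d\bar F$, and let $\sigma^2=\int g^2\,d\bar F>0$.

**Condition 1.** $\sigma\to0$, and $\int_{|g|>\epsilon}g^2\,d\bar F=o(\sigma^2)$ for every $\epsilon>0$.

For Gaussian distributions with identity covariance and means $\Delta$ apart, $g=\tanh(\Delta y/2)$, where $y$ is the coordinate along the shift measured from the midpoint. As $\Delta\to0$ we have $\sigma^2\sim\Delta^2/4$ and $\int g^4d\bar F=O(\Delta^4)$, so Condition 1 holds.

For $e^{-2}<x\le1$, define
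$$v(x)=\tfrac12(x+x^2+x^2\log x),\qquad w(x)=v(x)-\tfrac12\{1+x+(1+2x)\log x\}.$$
Both $v$ and $v-w$ are strictly increasing. Let $x^*=0.4685\ldots$ be the solution of
$$1+x+(1+2x)\log x=0,$$
and put $v^*=v(x^*)=w(x^*)=0.2608\ldots$.

**Theorem 4.2.** *Under Condition 1, for every fixed $x\in(e^{-2},1)$,*
$$\mathcal E\big(v(x)\sigma^2/2\big)\sim w(x)\sigma^2/2.$$
*Consequently $\lambda^*\sim v^*\sigma^2/2$. For a Gaussian mean shift with $\Delta\to0$,*
$$L^*\sim\frac{8}{v^*}\,\frac{\log\gamma}{\Delta^2},\qquad \frac8{v^*}=30.67\ldots.$$

The cheapest path is explicit. Code $F_0$ as $-1$ and $F_1$ as $1$. To first order, the path is the odd function
$$\psi_x(t)=\min\big\{1,\max\{x,\sqrt x\,e^{2t-1}\}\big\},\qquad t>0.\tag{4.2}$$
It makes a fraction $x$ of the jump at the change-point. The rest is spread over two exponential ramps, half a window before and after it.

For Gaussian data, the explicit lower bound needs neither a small shift nor validity under all distributions.

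**Theorem 4.3.** *Let $T$ be a window rule with average run length at least $\gamma$ under every $\mathcal N(\mathbf a,I_d)$. Let $F_0,F_1$ be two such distributions with means $\Delta$ apart. Suppose $\gamma\to\infty$, $\log L=o(\log\gamma)$ and*
$$\limsup L\Delta^2/\log\gamma\le8/v(x)\quad\text{for some }x\in(x^*,1].$$
*Apart from this, $d$, $\Delta$ and $\tau>L$ may vary arbitrarily. Then $D_\tau(T)\ge\gamma^{\,1-w(x)/v(x)-o(1)}$.*

By translation invariance, this covers every window rule that uses only Euclidean distances and is calibrated under $\mathcal N(0,I_d)$. Table 1 gives some values.

**Table 1.** The power of $\gamma$ in Theorem 4.3.

| $L\Delta^2/\log\gamma$ | 8 | 12.3 | 15.8 | 20.6 | 27.7 | 30.7 |
|---|---|---|---|---|---|---|
| $1-w/v$ | 1 | 0.94 | 0.83 | 0.61 | 0.20 | 0 |

**Remark 4.4.** Little is lost once the window exceeds $L^*$. Under Condition 1, the expansion used in Appendix A.4 gives $J(u)\sim2\sigma^2u(1-u)$ for $0<u<1$. Hence $u(\lambda^*)\to(1-\sqrt{1-v^*})/2$. Since $J$ is concave, $u(\lambda)/\lambda$ increases with $\lambda$. For small Gaussian shifts, the delay in Theorem 4.1(3) is therefore within a factor $1.076$ of Lorden's bound $2\log\gamma/\Delta^2$, for every $\lambda<\lambda^*$.

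## 5. Expected detection delay of $k$-NN rules in high dimension

In this section $F_0=\mathcal N(0,I_d)$ and $F_1=\mathcal N(\mathbf h,I_d)$, with $\Delta=\|\mathbf h\|$, and distance is Euclidean. The power study in Chen (2019) uses $\Delta=1.8,\ 2.7,\ 5$ for $d=10^2,\ 10^3,\ 10^4$. These values keep $\Delta^2/\sqrt d$ between 0.23 and 0.33, and we work on that scale.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Fix $k\ge1$ and $\delta>0$, and let $\gamma$ and $d$ be sufficiently large in terms of $k$ and $\delta$. Suppose $\Delta^2\le\delta\sqrt d$ and $L\le\min(d,\gamma^{0.9})$. Then every $k$-NN rule with $\mathsf E_{F_0}T\ge\gamma$ satisfies*
$$D_{L+1}(T)\ge\gamma^{c/k}.$$
*If also $L\le\gamma^{0.4}$, the same bound holds for $D_\tau(T)$ at every $\tau>L$.*

Short and long windows fail for different reasons. Write $Y_i=\xi_i+\mathbf h\,\mathbf 1\{i\ge\tau\}$, so that $(\xi_i)$ is a stream with no change.

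With a probability that is only polynomially small in $L$, a few observations have small enough norms to receive every edge. The graph is then the same with and without the change. This rules out short windows.

**Lemma 5.2.** *There is an absolute constant $C\ge1$ such that, whenever $d\ge C(\log L+\Delta^2)$, every $k$-NN rule with $\mathsf E_{F_0}T\ge\gamma$ satisfies*
$$D_\tau(T)\ge\gamma\,L^{-Ck}\exp(-Ck^2\Delta^4/d)\qquad\text{for all }\tau>L.$$

In a long window, a typical new observation receives no edge at all, and the shift does not alter its own neighbors.

**Lemma 5.3.** *Fix $k$ and $\delta$. Let $L$ be sufficiently large, $d\ge L$ and $\Delta^2\le\delta\sqrt d$. In a window with $j\le L/2$ post-change observations, the $k$-NN graphs of $(Y_i)$ and $(\xi_i)$ differ with probability at most $jL^{-1/500}$.*

The next rule shows that this loss comes from the graph. Let $L$ be even, and index the window by $1,\dots,L$. Call $\mathbf s\in\{-1,1\}^L$ *balanced* if its entries sum to zero. For balanced $\mathbf s$, put
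$$R(\mathbf s)=\Big\|\sum_is_iY_i\Big\|^2=-\frac12\sum_{i,j}s_is_j\|Y_i-Y_j\|^2.$$
Say that $\mathbf s$ *wins* if $R(\mathbf s)>R(\mathbf s')$ for every balanced $\mathbf s'$ whose Hamming distance from $\mathbf s$ lies in $[L/4,3L/4]$. Let $\mathbf s^0$ equal $-1$ on the first half of the window and $1$ on the second. The rule $T_{\rm HS}$ stops when $\mathbf s^0$ wins or $U_n\le1/(4\gamma)$.

**Theorem 5.4.** *Let $\gamma$ be sufficiently large and $L=2\lceil5\log\gamma\rceil$. Then $T_{\rm HS}\in\mathcal C(L,\gamma)$ in every dimension. If $\Delta^2\ge\max\{100,\,20\sqrt{d/L}\}$, then $D_\tau(T_{\rm HS})\le5\log\gamma+2$ for every $\tau>L$.*

Both theorems apply when $\Delta^2=\delta\sqrt d$ and $\gamma,d$ are large. Passing from the distances to the $k$-NN graph then turns a logarithmic delay into at least a power of $\gamma$, for every window allowed in Theorem 5.1.

## 6. Discussion

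### 6.1 Choice of $L$ and $k$

The main results are asymptotic. The threshold of $T_{\rm LM}$ is conservative. The constant $c$ from our proof is very small, so Theorem 5.1 gives no numerical information at $L=200$ and $\gamma=10^4$. We do not determine the best power of $\gamma$ for $k$-NN rules, or the delay of window rules at $\lambda=\lambda^*$.

### 6.2 Gradual change

Chen (2019) observed that power falls when a change is spread over time. By (4.2), gradual behavior matters even when the true change is abrupt. If only the window centered on the change were constrained, the limiting cost would be $(1-\sqrt v)^2$, and the Gaussian constant would be $32$. The overlapping windows lower it to $30.67\ldots$, and no rule lowers it further.

### 6.3 Possible extensions to other graphs

The lower bounds of Section 4 apply to any graph built on the window. The proof of Lemma 5.2 with $k=1$ also applies to the minimum spanning tree. That tree contains every nearest-neighbor edge, so it is a star on the event used there. We have not proved Lemma 5.3 for the spanning tree. Section 5 also does not cover rules that use edge lengths or the order of the $k$ neighbors.

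## 7. Conclusion

In the regime of Theorem 4.1, the cost of the window is determined by the convex problem (4.1), and the landmark rule attains it. In the Gaussian regime of Theorem 5.1, the cost of the graph is much larger: with $k$ fixed, no statistic of the current $k$-NN graph achieves a logarithmic expected delay.

## Appendix A. Proofs for lemmas and theorems

Data processing gives, for any event $H$,
$$Q(H)\log\frac1{P(H)}\le K(Q\|P)+\log2.\tag{A.1}$$
If $Q\ll P$ and $\Lambda=\log(dQ/dP)$, then for every $y$,
$$Q(H)\le e^yP(H)+Q(\Lambda>y).\tag{A.2}$$
We also use the bounds of Laurent and Massart (2000):
$$\mathsf P(\chi^2_d\ge d+2\sqrt{dy}+2y)\le e^{-y},\qquad \mathsf P(\chi_d^2\le d-2\sqrt{dy})\le e^{-y}.\tag{A.3}$$

### A.1 Proof of Lemma 2.1

Summing $\mathsf P_F(T>n)\ge(1-n\alpha(F))^+$ over $n\ge0$ gives the lower bound in (2.1). Disjoint windows are independent, which gives the upper bound. Under the remaining assumptions, $\alpha(F_0)$ and $\alpha(F_1)$ are therefore at most $a=L/\gamma\le1/(4L)$.

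Let $s_n=\mathsf P_{F_0}(T>n)$, with $s_n=1$ for $n<L$. Independence gives $s_{n-1}-s_n\le as_{n-L}$. We show that $s_n\ge s_{n-L}/2$ by an induction like that of the Lovász local lemma. The claim is clear for $n<L$. If it holds at $n-L$, then
$$s_{n-L}-s_n\le aLs_{n-2L}\le2aLs_{n-L}\le s_{n-L}/2.$$

Let $B=\{T>\tau-L-1\}$. The display at $n=\tau-1$ shows that $\{T\ge\tau\}$ is a subset of $B$ with conditional probability at least $1-2aL\ge1/2$. Also $B$ is independent of $\mathcal M_m$, and $\{T\ge\tau+m\}=\{T\ge\tau\}\cap\mathcal M_m$. This proves (2.2).

Given $T\ge\tau+L$, the expected wait after time $\tau+L-1$ is at most $L/\alpha(F_1)$, by considering disjoint new windows. With (2.2), this proves (2.3).

Put $p=\mathsf P_\tau(T\ge\tau+L\mid T\ge\tau)$. Windows ending at $n\ge\tau+L$ are independent of $\{T\ge\tau\}$. All but the first $L-1$ of them are also independent of $\{T\ge\tau+L\}$. A union bound gives
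$$\mathsf P_\tau(T\ge\tau+L+j\mid T\ge\tau)\ge p-La-jpa,\qquad j\ge0.$$
If $\beta\ge6La$, then (2.2) gives $p\ge2\beta/3\ge4La$. Summing the positive parts over $j$ yields $D_\tau\ge(p-La)^2/(2pa)\ge\beta/(6a)$. ∎

### A.2 Proof of Lemma 3.1

Condition on the unordered set of marked observations in the window. This fixes the landmarks and the assignments, and the time order is uniformly random. A table $(N_{jl})$ with the required margins has probability
$$\prod_j\binom{N_{j\cdot}}{N_{j1},\dots,N_{jM}}\Big/\binom{L}{N_{\cdot1},\dots,N_{\cdot M}}\le(L+1)^Me^{-S_n}.$$
Here we used that a multinomial coefficient with total $N$, $M$ categories and empirical entropy $H$ lies between $(N+1)^{-M}e^{NH}$ and $e^{NH}$. There are at most $(L+1)^{M^2}$ tables, so $\mathsf P_F(S_n\ge b)\le1/(4\gamma)$. Add the random alarm and apply (2.1). ∎

### A.3 Proof of Theorem 4.1

**Step 1: the critical value.** By joint convexity of $K$, the function $\mathcal E$ is convex. It is also nonincreasing. It is finite because the constant path proportional to $\min(F_0,F_1)$ has finite cost. Hence it is continuous on $(0,\infty)$.

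Taking $\mu=\pi$ shows that $\mathcal E(\lambda)=0$ for $\lambda\ge\max J$. Conversely, suppose feasible paths have costs tending to zero. By Pinsker's inequality, the measures $dt\,\mu_t$ converge to $dt\,\pi_t$ in total variation. Lower semicontinuity of mutual information then gives $\max J\le\lambda$. So $\mathcal E>0$ on $(0,\max J)$, and the claims about $\lambda^*$ follow.

The function $J$ is continuous and concave, with $J(0)=0$. For $\lambda<\max J$, it is therefore below $\lambda$ on $[0,u(\lambda))$ and above $\lambda$ just to the right of $u(\lambda)$.

**Step 2: discretizing time.** Fix an integer $r$. A *step path* $\nu$ takes a constant value $\nu_l$ on $((l-1)/r,l/r]$, for $-r<l\le r$. Set $\nu_{r+1}=\nu_r$. For $0\le j\le r$, let $G_j$ be the average of $\nu_{j-r+1},\dots,\nu_{j+1}$. Then $G_j\ge\frac r{r+1}\bar\nu_{j/r}$ and $G_j\ge\nu_{j+1}/(r+1)$. Hence
$$\frac1r\sum_{l=j-r+1}^{j+1}K(\nu_l\|G_j)\le I_{j/r}(\nu)+\epsilon_r,\qquad \epsilon_r=\log\Big(1+\frac1r\Big)+\frac{\log(r+1)}r.\tag{A.4}$$
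The average $\bar\nu_s$ minimizes $G\mapsto\int_{s-1}^sK(\nu_t\|G)\,dt$. So (A.4) also gives
$$\sup_sI_s(\nu)\le\max_jI_{j/r}(\nu)+\epsilon_r.\tag{A.5}$$

For $-L<i\le L$, put observation $\tau+i-1$ in *segment* $\lceil ri/L\rceil$. Each segment has between $L/r-1$ and $L/r+1$ observations. Any $r$ consecutive segments form a window.

**Step 3: the lower bounds.** Fix $u\in(0,1]$ and a path $\mu$ of finite cost with $\lambda_0=\sup_{s\le u}I_s(\mu)<\lambda$. Choose $r$ and $\lambda_1$ with $\lambda_0+\epsilon_r<\lambda_1<\lambda$. Let $\nu$ be the step path obtained by averaging $\mu$ over each interval. By convexity, this increases neither the cost nor any $I_{j/r}$.

Under $Q$, let the $2L$ observations be independent, with law $\nu_l$ in segment $l$. The divergence of $Q$ from their true law is at most $(L+r)\operatorname{cost}(\mu)$.

Consider the window with $m\le uL$ post-change indices, and put $j=\lfloor rm/L\rfloor$. It lies within segments $j-r+1,\dots,j+1$. Let $\Lambda$ be the log-likelihood ratio of its $Q$-law to $G_j^{\otimes L}$. By (A.4),
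$$\mathsf E_Q\Lambda\le(L+r)(\lambda_0+\epsilon_r).$$
The summands of $\Lambda$ are independent, integrable and at most $\log(r+1)$. Their laws belong to a fixed finite set. Chernoff's bound therefore makes $Q(\Lambda>L\lambda_1)$ exponentially small, uniformly in $m$. By (A.2) and (2.1), the $Q$-probability of an alarm in this window is at most
$$e^{L\lambda_1}L/\gamma+Q(\Lambda>L\lambda_1),$$
which is exponentially small. A union bound gives $Q(\mathcal M_{\lfloor uL\rfloor})\to1$.

Take $u=1$. Then (A.1) gives $\beta\ge\exp\{-L\operatorname{cost}(\mu)-o(L)\}$. Optimizing over $\mu$ and using the continuity of $\mathcal E$ proves (1). Statement (2) follows from (2.4).

For (3), take $\mu=\pi$ and $u<u(\lambda)$. Then $Q$ is the true law, so $\beta_{\lfloor uL\rfloor}\to1$. By (2.2), $D_\tau\ge(u-o(1))L$. Let $u\uparrow u(\lambda)$.

**Step 4: landmarks retain the information in any fixed partition.** Fix a finite Borel partition $\mathcal P$, an integer $r$, and $\epsilon,R>0$. Take a window of independent observations, each from $F_0$ or $F_1$, divided into $r$ time intervals. Let $\tilde I$ be the empirical mutual information between interval and $\mathcal P$-cell. We claim that for large $L$, uniformly over these choices,
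$$\mathsf P(S_n/L<\tilde I-\epsilon)\le e^{-RL}.\tag{A.6}$$

If a set has probability at most $q$ under both distributions, it contains more than $\eta L$ observations with probability at most $2^Lq^{\eta L}$. Fix $\eta\in(0,1)$. By inner regularity, we can make the following choices in order.

- Choose compact sets $\mathcal K_B\subset B$, for $B\in\mathcal P$, such that at most $\eta L$ observations lie outside their union, except with probability $e^{-RL}/2$.
- Choose $\kappa\in(0,1)$ such that distinct sets $\mathcal K_B$ are more than $2\kappa$ apart.
- Choose a compact set $\mathcal K'$ such that at most $\eta\kappa L$ observations lie outside it, except with probability $e^{-RL}/2$.

Work outside the two exceptional events. Cover $\mathcal K'$ by $N$ sets of diameter at most $\eta\kappa$, where $N$ does not depend on $L$. Taking one observation from each occupied set gives a set $Z^*$ with $\Phi(Z^*)\le2\eta\kappa L$.

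We use the greedy argument of Nemhauser, Wolsey and Fisher (1978). For every $Z$,
$$\Phi(Z)-\Phi(Z^*)\le\sum_{z\in Z^*}\{\Phi(Z)-\Phi(Z\cup\{z\})\}.$$
Each greedy step therefore multiplies $(\Phi(Z)-\Phi(Z^*))^+$ by at most $1-1/N$. Since $\Phi(\emptyset)=L$ and $M\to\infty$, the final landmarks satisfy $\Phi\le3\eta\kappa L$ for large $L$. So at most $3\eta L$ observations are farther than $\kappa$ from their landmark.

Each landmark is within $\kappa$ of at most one $\mathcal K_B$. Label it by that $B$, or arbitrarily if there is none. All but $4\eta L$ observations then lie in the cell that labels their landmark. Label each of the $M$ time blocks by the interval containing its first index. This mislabels at most $r(L/M+1)=o(L)$ indices.

Merging rows and columns according to these labels cannot increase mutual information. The merged table, divided by $L$, is within $4\eta+o(1)$ in total variation of the table defining $\tilde I$. Mutual information is uniformly continuous on tables of fixed size, so a small enough $\eta$ proves (A.6).

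**Step 5: the miss probability of $T_{\rm LM}$.** Fix $\epsilon>0$, put $R=\mathcal E(\lambda)+1$, and choose $r$ with $\epsilon_r\le\epsilon$. Let $f_0,f_1$ be the densities with respect to $F_0+F_1$. Let $\mathcal P$ consist of:

- the sets $\{f_0=0\}$ and $\{f_1=0\}$;
- the set $B_*=\{N'<|\log(f_1/f_0)|<\infty\}$;
- finitely many further cells, on each of which $\log(f_1/f_0)$ varies by at most $\epsilon$.

Both $F_i(B_*)$ tend to zero as $N'\to\infty$. By (A.1), we may choose $N'$ so that $\int\mu_t(B_*)\,dt\le\epsilon$ for every path of cost at most $R$.

Let $p_l$ be the empirical distribution of the $\mathcal P$-cells in segment $l$. Lift these to the step path
$$\nu_t=\sum_{B\in\mathcal P}p_l(B)\,\pi_t(\cdot\mid B),\qquad t\in((l-1)/r,l/r].$$
Almost surely, null cells have weight zero, so the path is well defined. Its cost is $r^{-1}$ times the sum of the divergences of the $p_l$ from the true cell probabilities. By the multinomial bound in A.2, each value of $(p_l)$ has probability at most $\exp\{-(L-r)\operatorname{cost}(\nu)\}$. There are only polynomially many values.

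Suppose $\mathcal M_L$ occurs and $\operatorname{cost}(\nu)\le R$. Suppose also that the exceptional event in (A.6) occurs in none of the $r+1$ windows made of whole segments. Since $b/L\to\lambda$, the mutual information between time and cell under $\nu$ is then at most $\lambda+2\epsilon$ in each of these windows, for large $L$. Here the slightly unequal segment sizes contribute only $o(1)$.

By the chain rule, $I_{j/r}(\nu)$ is this quantity plus the information between time and observation given the cell. Given the cell, the law of the observation depends only on the sign of $t$. The contributions of the cells are bounded as follows.

- On $\{f_0=0\}$ and $\{f_1=0\}$ only one sign occurs, so they contribute zero.
- The cell $B_*$ contributes at most $\epsilon\log2$.
- On any other cell, the two conditional laws have density ratio in $[e^{-\epsilon},e^\epsilon]$. These cells contribute at most $\epsilon$ in total.

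With (A.5), we obtain $\sup_sI_s(\nu)\le\lambda+5\epsilon$. Hence $\operatorname{cost}(\nu)\ge\mathcal E(\lambda+5\epsilon)$, and this inequality also holds when the cost exceeds $R$. Therefore
$$\beta\le(r+1)e^{-RL}+\exp\{-L\mathcal E(\lambda+5\epsilon)+o(L)\}.$$
Letting $\epsilon\downarrow0$ gives equality in (1).

**Step 6: the delay of $T_{\rm LM}$.** By (2.3) and Lemma 3.1,
$$D_\tau\le m+2L\beta_m+8L\gamma\beta.$$
Taking $m=L$ gives equality in (2).

If $\lambda<\lambda^*$, then $\gamma\beta\to0$. Take $u$ slightly above $u(\lambda)$, so that $J(u)>\lambda$, and put $m=\lfloor uL\rfloor$. Mutual information is the supremum of its values over finite partitions, so for some $\mathcal P$ the quantized value of $J(u)$ also exceeds $\lambda$. Apply (A.6) to the window ending at $\tau+m-1$, divided at the change-point. The law of large numbers gives $\beta_m\to0$. Thus $D_\tau\le(u+o(1))L$, which gives equality in (3). ∎

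### A.4 Proof of Theorem 4.2

Fix $x\in(e^{-2},1)$. Write $\psi=\psi_x$, $\theta=\operatorname{sgn}-\psi$ and $a=\frac14\log(1/x)<\frac12$. Index windows by their centers $c\in[-\frac12,\frac12]$. Let $\bar\psi_c$ and $V_c$ be the mean and variance of $\psi$ on $[c-\frac12,c+\frac12]$. Put
$$\zeta_c(t)=(\psi(t)-\bar\psi_c)\mathbf 1\{|t-c|<\tfrac12\},\qquad \omega(dc)=\frac{1+1/x}{\cosh^2(2c)}\mathbf 1\{|c|\le a\}\,dc.$$
The measure $\omega$ will serve as a Lagrange multiplier.

**Lemma A.1.** *We have $\int_{-1}^1\theta^2=w(x)$. Also $V_c\le v(x)$ for all $c$, with equality when $|c|\le a$. For almost every $t$,*
$$\theta(t)=\int\zeta_c(t)\,\omega(dc).\tag{A.7}$$

*Proof.* The function $\psi$ equals $x$ on $(0,\frac12-a)$ and $1$ on $(\frac12+a,1]$. Direct integration gives
$$V_0=(1-2a)x^2+\tfrac12x(1-x)=v(x),$$
$$\int\theta^2=(1-2a)(1-x)^2+4a-2(1-x)+\tfrac12(1-x^2)=w(x).$$

Put $\psi_\pm=\psi(c\pm\frac12)$. Differentiating in $c$,
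$$\bar\psi_c'=\psi_+-\psi_-,\qquad V_c'=(\psi_+-\psi_-)(\psi_++\psi_--2\bar\psi_c).$$
For $|c|\le a$ we have $\psi_\pm=\pm\sqrt x\,e^{\pm2c}$. Hence $\bar\psi_c=\sqrt x\sinh2c$ and $V_c'=0$. For $a<c<\frac12$ we have $\psi_+=1$, $\psi_-=-x$ and $\bar\psi_c\ge\bar\psi_a=(1-x)/2$. Hence $V_c'\le0$. Negative $c$ follows by symmetry.

Both sides of (A.7) are odd, so take $t>0$. For $t>\frac12+a$, both vanish. The measure $\omega$ is symmetric with mass $(1-x)/x$, so for $t<\frac12-a$ both sides equal $1-x$. For $t=\frac12+y$ with $|y|<a$, the identity reads
$$\{1+\omega([y,a])\}\psi(t)-\int_y^a\bar\psi_c\,\omega(dc)=1.$$
We have $1+\omega([y,a])=(1+1/x)/(1+e^{4y})$ and $(1+1/x)\sqrt x=2\cosh2a$. The first term is therefore $\cosh2a/\cosh2y$. The integral is $\cosh2a/\cosh2y-1$. ∎

By Condition 1, we can choose $\epsilon\to0$ with $\sigma/\epsilon\to0$ and $\int_{|g|>\epsilon}g^2d\bar F=o(\sigma^2)$. Let $\tilde g=(g-g_0)\mathbf 1\{|g|\le\epsilon\}$, where the constant $g_0$ makes $\int\tilde g\,d\bar F=0$. Since $\int g\,d\bar F=0$, we have $g_0=o(\sigma)$. Thus $|\tilde g|\le2\epsilon$ and $\|g-\tilde g\|_{L^2(\bar F)}=o(\sigma)$. It follows that
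$$\int\tilde g\,d\pi_t=\operatorname{sgn}(t)\sigma^2+o(\sigma^2),\qquad\int\tilde g^2d\pi_t=\sigma^2+o(\sigma^2).\tag{A.8}$$
All error terms below are uniform in $t$ and $c$.

**Upper bound.** For small $\epsilon$, define the probability measures
$$d\mu_t=d\pi_t-\theta(t)\tilde g\,d\bar F,\qquad dG_c=(1+\bar\psi_c\tilde g)\,d\bar F.$$
The function $(1+y)\log(1+y)-y$ is at most $y^2$ for $y\ge-1$, and is asymptotic to $y^2/2$ at zero. Use the first fact on $\{|g|>\epsilon\}$ and the second on its complement. This gives
$$K(\mu_t\|\pi_t)=\tfrac12\theta(t)^2\sigma^2+o(\sigma^2),\qquad K(\mu_t\|G_c)=\tfrac12(\psi(t)-\bar\psi_c)^2\sigma^2+o(\sigma^2).$$
By Lemma A.1, the cost is $(w(x)+o(1))\sigma^2/2$, and every $I_s(\mu)$ is at most $(v(x)+o(1))\sigma^2/2$. Apply this construction with $x'<x$ in place of $x$, and let $x'\uparrow x$. We obtain $\mathcal E(v(x)\sigma^2/2)\le(w(x)+o(1))\sigma^2/2$.

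**Lower bound.** Let $\mu$ be feasible at level $v(x)\sigma^2/2$. We may assume that its cost is $O(\sigma^2)$. The variational inequality $K(P\|G)\ge\int\varphi\,dP-\log\int e^\varphi dG$ implies, for bounded $\varphi$,
$$K(P\|G)\ge\int\varphi\,d(P-G)-\tfrac12e^{\|\varphi\|_\infty}\int\varphi^2dG.\tag{A.9}$$
Put $z(t)=\int\tilde g\,d\mu_t$. We apply (A.9) three times.

First take $(P,G)=(\mu_t,\pi_t)$ and $\varphi=\tilde g^2/\epsilon$. Integrating over a window and using (A.8),
$$\int\tilde g^2d\bar\mu_s\le\sigma^2+o(\sigma^2)+\epsilon\{\operatorname{cost}(\mu)+O(\sigma^2)\}=\sigma^2+o(\sigma^2).$$

Next, for $|c|\le a$, take $(P,G)=(\mu_t,\bar\mu_{c+1/2})$ and $\varphi=\zeta_c(t)\tilde g$. Integrate over the window, using $\int\zeta_c=0$ and $\int\zeta_c^2=\int\zeta_c\psi=v(x)$. This gives
$$\int\zeta_cz\le I_{c+1/2}(\mu)+\tfrac12v(x)\sigma^2+o(\sigma^2)\le\sigma^2\int\zeta_c\psi+o(\sigma^2).$$
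Integrating against $\omega$ and using (A.7), we get $\int\theta z\le\sigma^2\int\theta\psi+o(\sigma^2)$.

Finally take $(P,G)=(\mu_t,\pi_t)$ and $\varphi=-\theta(t)\tilde g$. Then
$$\operatorname{cost}(\mu)\ge\sigma^2\!\int\theta\operatorname{sgn}-\int\theta z-\frac{\sigma^2}2\int\theta^2-o(\sigma^2)\ge\frac{\sigma^2}2\int\theta^2-o(\sigma^2).$$
Since $\int\theta^2=w(x)$, the first assertion follows.

We have $w>v$ for $x<x^*$ and $w<v$ for $x>x^*$. So $2\lambda^*/\sigma^2$ eventually lies between $v(x_1)$ and $v(x_2)$, for any $x_1<x^*<x_2$ in $(e^{-2},1)$. Hence it tends to $v^*$. ∎

### A.5 Proof of Theorem 4.3

Choose the origin so that the two means are $\mp\mathbf h/2$, and fix $x'\in(x^*,x)$. Under $Q$, give observation $\tau+i-1$, for $-L<i\le L$, the law $\mathcal N(a_i\mathbf h/2,I_d)$. Here $a_i$ is the average of $\psi_{x'}$ on $((i-1)/L,i/L]$.

Compare each window with the i.i.d. Gaussian sample whose mean is the average of the window's means. By Jensen's inequality and Lemma A.1, the divergence $\kappa$ between them satisfies
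$$\kappa\le L\Delta^2v(x')/8\le(1-2\eta)\log\gamma$$
for some fixed $\eta>0$ and all large $\gamma$. Under $Q$, the log-likelihood ratio is $\mathcal N(\kappa,2\kappa)$. By (A.2) with $y=(1-\eta)\log\gamma$, the window raises an alarm with probability at most $L\gamma^{-\eta}+\gamma^{-\eta^2/4}$. Since $L=\gamma^{o(1)}$, we get $Q(\mathcal M_L)\to1$.

The divergence of $Q$ from the true law is at most $L\Delta^2w(x')/8$. Thus (A.1) gives $\beta\ge\gamma^{-w(x')/v(x)-o(1)}$. For $x'$ close to $x$ we have $w(x')<v(x)$, so (2.4) applies. Let $x'\uparrow x$. ∎

### A.6 Proof of Lemma 5.2

Put $\Omega=k\log L+k^2\Delta^4/d\ge1$. Since $D_\tau\ge1$, we may assume $\gamma\ge e^{C\Omega}$. The graph is invariant under translations, so the run length under $F_1$ is also at least $\gamma$. Moreover $\alpha(F_0)=\alpha(F_1)=:\alpha\le L/\gamma$.

Consider the $2L$ indices $\tau-L\le i<\tau+L$. Give level $\ell_i=2$ to $\tau,\dots,\tau+k-1$, level 1 to $\tau+k$, and level 0 to the others. Put $y=5\log L$ and $t=10\sqrt{dy}+3\Delta^2$. If $C$ is large, then $y\le d$ and $t\le d/12$. Let $H$ be the event that, for all $i\ne j$, both $\|\xi_i-\xi_j\|^2$ and $\|Y_i-Y_j\|^2$ are within $t$ of
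$$2d-3t(\ell_i+\ell_j).$$

**The probability of $H$.** Under $Q$, let the $\xi_i$ be independent with laws $\mathcal N(0,s_iI_d)$, where $s_i=1-3t\ell_i/d\in[\frac12,1]$. By (A.3), $\|\xi_i-\xi_j\|^2$ is within $4\sqrt{dy}+4y$ of the displayed value, except with probability $2e^{-y}$. By the Gaussian tail bound, the shift changes it by at most $\Delta^2+4\Delta\sqrt y\le3\Delta^2+2y$, except with probability $2e^{-y}$. The two errors add to at most $t$, so $Q(H)\ge1-8L^2e^{-y}\ge\frac12$.

The divergence of $Q$ from the true law of $(\xi_i)$ is
$$\frac d2\sum_i(s_i-1-\log s_i)\le\frac d2\sum_i(1-s_i)^2\le\frac{18(k+1)t^2}d=O(\Omega).$$
By (A.1), $\mathsf P_\tau(H)\ge e^{-C_1\Omega}$ for an absolute constant $C_1$ that does not depend on $C$.

**Windows ending at $\tau+k,\dots,\tau+L-1$.** These contain all $k+1$ indices of positive level. On $H$, each observation is closer to any other observation of higher level than to one of lower level. So each level-2 index points to the other $k$ indices of positive level, and every other index points to the $k$ indices of level 2. This holds for both $(Y_i)$ and $(\xi_i)$. With the same marks, the rule makes the same decision on both streams. Hence $\mathsf P_\tau(H\cap\{W_n\in A\})\le\alpha$.

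**Windows ending at $\tau-1,\dots,\tau+k-1$.** Each contains some number $j\le k$ of post-change observations. The law of its graph does not depend on the direction of $\mathbf h$, so we may average over a uniform direction. Under no change, the averaged likelihood ratio has second moment
$$\mathsf E\,e^{j\,\mathbf h\cdot\mathbf h'}\le\exp\{j^2\Delta^4/(2d)\}.$$
Here $\mathbf h,\mathbf h'$ are independent and uniform on the sphere of radius $\Delta$. The inequality holds because the even moments of a coordinate of a uniform unit vector are at most those of $\mathcal N(0,1/d)$. By Cauchy–Schwarz, $\mathsf P_\tau(W_n\in A)\le\sqrt\alpha\,e^{\Omega/4}$.

Combining the bounds,
$$\beta\ge e^{-C_1\Omega}-L\alpha-(k+1)\sqrt\alpha\,e^{\Omega/4}.$$
We have $k+1\le L\le e^\Omega$ and $\alpha\le e^{-(C-1)\Omega}$. For large $C$, it follows that $\beta\ge\frac12e^{-C_1\Omega}\ge6L^2/\gamma$. Now (2.4) gives $D_\tau\ge\gamma e^{-C\Omega}$. ∎

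### A.7 Proofs of Lemma 5.3 and Theorem 5.1

*Proof of Lemma 5.3.* Assume $j\ge1$. Call the pre-change indices *old* and the others *new*. Put $z=\sqrt{d\log L}$, so that $z=o(d)$. Constants may depend on $k$ and $\delta$. With probability $1-O(1/L)$, every $l$ in the window satisfies
$$\|\xi_l\|^2=d+O(z),\qquad|\mathbf h\cdot\xi_l|\le2\Delta\sqrt{\log L}.\tag{A.10}$$
On this event, the shift changes every squared distance by at most $\Delta^2+8\Delta\sqrt{\log L}=o(z)$.

In the graph of $(\xi_i)$, index $l$ points to the $k$ indices $i\ne l$ with the smallest scores
$$X_{li}=\|\xi_i\|^2-2\xi_l\cdot\xi_i.$$

**Every index has close old neighbors.** Condition on $\xi_l$, with $\|\xi_l\|^2=d+O(z)$. Put $\kappa=1.1z/d$, and consider the law $\mathcal N(\kappa\xi_l,(1-\kappa)I_d)$ for $\xi_i$. Under it, $X_{li}$ has mean $d-(3.3+o(1))z$ and variance $O(d)=o(z^2)$. Its divergence from $\mathcal N(0,I_d)$ is
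$$(\tfrac34+o(1))\kappa^2d=(0.9075+o(1))\log L.$$
By Chebyshev's inequality and (A.1), $\mathsf P(X_{li}\le d-3.2z\mid\xi_l)\ge L^{-0.91}$ for large $L$. These events are conditionally independent over at least $L/2-1$ old indices. By a binomial tail bound and a union bound, with probability $1-O(1/L)$ every $l$ has $k$ old indices with scores at most $d-3.2z$.

**New indices receive no edges.** Fix a new index $i$. By (A.3), $\|\xi_i\|^2\ge d-0.1z$ except with probability $L^{-1/400}$. Given $\xi_i$ with $\|\xi_i\|^2=d+O(z)$, each event $\{2\xi_l\cdot\xi_i>3z\}$ has probability at most $L^{-9/8+o(1)}$. So, except with probability $2L^{-1/400}$, we have $X_{li}\ge d-3.1z$ for all $l\ne i$.

The margin $0.1z$ exceeds the effect of the shift. On these events, no new index receives an edge in either graph. Distances between old observations are unchanged, so each old index has the same neighbors in both graphs.

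**New indices keep their neighbors.** Fix a new index $l$. For old $i$, the shift changes $\|\xi_l-\xi_i\|^2$ by $-2\mathbf h\cdot\xi_i$ plus a term that does not depend on $i$. By (A.10), it suffices that the $k$th and $(k+1)$th smallest of these squared distances differ by more than $q=8\Delta\sqrt{\log L}$.

Given $\xi_l$, these squared distances are i.i.d., with distribution function $G$, say. Each is the sum of a $\chi^2_{d-1}$ variable and an independent variable. The $\chi^2_{d-1}$ variable lies in a range $d\pm O(z)$ except with probability $L^{-2}$. Its log density has derivative $(d-3)/(2y)-1/2$ at $y$, which is $O(z/d)$ on such a range. Translating this variable by $q=o(z)$ gives
$$G(y-q)\ge\{1-O(qz/d)\}G(y)-L^{-2}\qquad\text{for all }y.$$

Given the $(k+1)$th smallest value $X$, the $k$ smaller values form a sample from $G$ conditioned to lie below $X$. Also $G(X)$ is the $(k+1)$th order statistic of at most $L$ uniform variables, so $\mathsf E[1/G(X)]\le L/k$. The probability that the gap is at most $q$ is therefore bounded by
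$$k\,\mathsf E\Big[1-\frac{G(X-q)}{G(X)}\Big]\le O(qz/d)+\frac1L=O(L^{-1/4}\log L).$$
Summing the exceptional probabilities over the $j$ new indices gives at most $jL^{-1/500}$ for large $L$. ∎

*Proof of Theorem 5.1.* For large $d$, the assumptions imply $d\ge C(\log L+\Delta^2)$. If $L\le\gamma^{1/(3Ck)}$, Lemma 5.2 gives $D_\tau\ge\gamma^{2/3}e^{-Ck^2\delta^2}\ge\gamma^{1/2}$ for large $\gamma$.

Otherwise $L$ is large. Put $m=\lfloor L^{1/1200}\rfloor$, and note that $\alpha(F_0)\le L/\gamma\le L^{-1/9}$. An alarm on $(Y_i)$ requires an alarm on $(\xi_i)$ or a difference between the two graphs. By Lemma 5.3,
$$\beta_m\ge1-(m+1)L^{-1/9}-m^2L^{-1/500}\to1.$$
For $\tau=L+1$ we have $\{T\ge\tau+m\}=\mathcal M_m$, so $D_\tau\ge m/2$. If $L\le\gamma^{0.4}$, (2.2) gives the same bound for every $\tau>L$. The theorem follows with $c=1/(4000C)$. ∎

### A.8 Proof of Theorem 5.4

Two winners cannot be at a Hamming distance in $[L/4,3L/4]$. So if $\mathbf s$ wins, every winner is within distance $L/4$ of $\mathbf s$ or $-\mathbf s$. By Hoeffding's inequality, there are at most $2^{L+1}e^{-L/8}$ winners.

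For i.i.d. data, all balanced vectors are equally likely to win, and there are at least $2^L/(L+1)$ of them. Hence $\mathbf s^0$ wins with probability at most $2(L+1)e^{-L/8}\le1/(4\gamma)$ for large $\gamma$. Thus $1/(4\gamma)\le\alpha(F)\le1/(2\gamma)$, and (2.1) gives $T_{\rm HS}\in\mathcal C(L,\gamma)$.

Now take the window with the change at its center. Since $R$ is translation invariant, we may take the means to be $\mp\mathbf h/2$. Let a balanced $\mathbf s$ differ from $\mathbf s^0$ on a set $B$ of size $j\in[L/4,3L/4]$. Then $R(\mathbf s^0)-R(\mathbf s)$ is a positive multiple of $X\cdot X'$, where
$$X=j^{-1/2}\sum_{i\in B}s_i^0Y_i,\qquad X'=(L-j)^{-1/2}\sum_{i\notin B}s^0_iY_i.$$
These are independent Gaussian vectors with identity covariance. Their means $\mathbf a,\mathbf a'$ satisfy $\mathbf a\cdot\mathbf a'\ge L\Delta^2/10$ and $\|\mathbf a\|^2+\|\mathbf a'\|^2=L\Delta^2/4$.

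Put $N=d/2+L\Delta^2/8$. For $0<t<1$, Gaussian integration gives
$$\log\mathsf Ee^{-tX\cdot X'}=-\frac d2\log(1-t^2)+\frac{t^2L\Delta^2/8-t\,\mathbf a\cdot\mathbf a'}{1-t^2}\le\frac{t^2N-tL\Delta^2/10}{1-t^2}.$$
Take $t=L\Delta^2/(20N)\le2/5$. Since $N\le\max(d,L\Delta^2/4)$, the assumption on $\Delta$ gives
$$\mathsf P(X\cdot X'\le0)\le\exp\{-L^2\Delta^4/(400N)\}\le e^{-L}.$$
A union bound over $\mathbf s$ yields $\beta\le\beta_{L/2}\le(2/e)^L\le\gamma^{-3}$. By (2.3), for large $\gamma$,
$$D_\tau\le L/2+10L\gamma^{-2}\le5\log\gamma+2.\qquad∎$$
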